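# Why gated recurrent neural networks discover attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated linear recurrent neural networks (RNNs) can implement linear self-attention, and experiments show that training finds this implementation. Here, we prove why, for independent tokens and geometrically distributed sequence lengths. When a gated linear RNN is trained to imitate attention, every stationary point of the loss is exactly a linear attention layer. This holds at every width, for arbitrary gates, and with input-dependent forgetting. The proof constructs a path in parameter space that slows the recurrence, fixes the attention part of the output and contracts everything else. We then show that gradient flow on all parameters, started from large random gates and arbitrary eigenvalues, identifies any linear self-attention teacher with the minimal number of recurrent neurons. With output gating and a block initialization, it recovers key-value neurons of eigenvalue 1 and query neurons of eigenvalue 0, and disconnects all others. On in-context regression, it finds one step of gradient descent with an explicit optimal decay.

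## 1 Introduction

Linear recurrences surrounded by multiplicative gates are now a standard alternative to attention (Orvieto et al., 2023; Gu & Dao, 2023; Yang et al., 2024). Zucchet et al. (2023) showed that the two can coincide. They gave weights for which a gated RNN computes linear self-attention, and they observed that training finds these weights: every neuron that mattered ended with recurrent eigenvalue 0 or 1. Their first finding has been followed by further equivalences and constructions (Dao & Gu, 2024; Sushma et al., 2024). The second has remained an observation. It calls for an explanation, since the loss is not convex and attention requires many independently trained eigenvalues to meet at the boundary of their domain.

Existing theory mostly simplifies the recurrence or removes the gates. Li et al. (2024, 2025) characterize the optimal weighting of examples by gated layers in in-context regression. Jiang et al. (2025) prove convergence of gradient descent for Mamba with the recurrence frozen, and Tong et al. (2026) follow the training of a single shared decay. Learning the recurrence is better understood without gates (Hardt et al., 2018; Cohen-Karlik et al., 2023; Zucchet & Orvieto, 2024; Bordelon et al., 2025). The landscape result closest to ours is due to Baratchart & Olivi (1998): a stable time-invariant linear system of degree $n$ is the only critical point of its own $H^2$ approximation problem in degree $n$. To our knowledge, no previous result shows that a gated recurrence with independently trained eigenvalues turns into attention.

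We show that this is forced by the loss landscape. From any gated linear RNN that is not attention, there is an explicit descent direction, and this direction does not depend on the teacher. Every stationary point is therefore attention (Theorem 1). The student may be too small to fit the teacher, its parameters may be degenerate, and its transitions may depend on the input.

We then use this direction to follow training to its limit. Gradient flow with weight decay identifies a self-attention teacher with $d(d+1)/2$ recurrent neurons (Theorem 2). In the output-gated architecture of Zucchet et al., it reproduces the eigenvalues and the pruning that they observed, and it discovers attention in an in-context task that has no attention teacher (Theorem 3).

## 2 Background

### 2.1 Linear attention

Tokens $x_1,x_2,\dots$ are i.i.d. The context length $T$ is independent of them, with
$$\mathbb P(T=t)=(1-\rho)\rho^t\quad(t\ge0),\qquad \tau:=\mathbb ET=\frac{\rho}{1-\rho},$$
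for some $\rho\in(0,1)$. The query is $q=x_{T+1}$. A bar denotes an expectation.

Let $\mathcal A$ be the space of *attention maps*
$$f_0(q)+\sum_{t\le T}f(q,x_t),$$
with $f_0$ and $f$ square-integrable. It contains linear self-attention (Katharopoulos et al., 2020),
$$y^*=\sum_{t\le T+1}(W_Vx_t)(W_Kx_t)^\top W_Qq, \tag{1}$$
and its multi-head and kernelized versions. It also contains unnormalized sigmoid or ReLU attention, which a finite RNN need not be able to represent.

### 2.2 Gated linear recurrences

We study layers with $n$ neurons of the form
$$h_t=\big(I-N(x_t)\big)h_{t-1}+g(x_t),\qquad \hat y=C(q)(h_T-v)+S(q). \tag{2}$$
Here $N(x)=\Delta Z(x)$ and $g_i(x)=W_i\,u_i(x)$, where $\Delta$ is a trainable step size and $W_i$ is the $i$-th row of a trainable matrix $W$. The gates $Z,u_i,C,S$ are arbitrary square-integrable functions. They may be deep networks with their own parameters $\phi$. We write $A=I-N$.

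In a **diagonal** layer, $\Delta$ and $Z(x)$ are diagonal with entries in $[0,1]$. In a **dense** layer, $Z$ is bounded, all $u_i$ are equal, and $\Delta$ ranges over the open set of matrices for which $\mathcal T:X\mapsto\rho\,\mathbb E[AXA^\top]$ has spectral radius below one.

The offsets $h_0$ and $v$ are either **free**, meaning trainable, or **centered**, meaning $h_0=-\tau\bar g$ and $v=0$. Centering gives $h_T$ mean zero. It is the usual choice $h_0=0$ when $\bar g=0$.

The side-gated RNN of Zucchet et al. (2023, Appendix A.2) corresponds to $Z=I$, eigenvalues $\lambda_i=1-\Delta_{ii}$, $g(x)=(W_\mathrm m x)\odot(Wx)$ and $C(q)=D\operatorname{diag}(W^\mathrm{side}q)$. We treat their output-gated RNN in Section 5.

### 2.3 Training

The loss is $L=\mathbb E\|\hat y-y^*\|^2$. Up to a constant factor, it is the sum of the losses at all positions of an infinite sequence, discounted by $\rho^t$. The objective is
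$$F=L+\gamma\|W\|^2+\Omega(\phi),$$
where $\gamma\geq0$ and $\Omega\ge0$ is any penalty. Norms of matrices and linear maps are Frobenius norms unless stated otherwise.

Gradient flow follows the projection of $-\nabla F$ onto the cone of feasible directions. Let $|\partial F|$ be the norm of this projection. Every feasible direction $V$ satisfies
$$-\langle\nabla F,V\rangle\le|\partial F|\,\|V\|. \tag{3}$$
When $\nabla F$ is locally Lipschitz, the flow is unique and $\dot F=-|\partial F|^2$ almost everywhere (Brézis, 1973). A point is *stationary* if $|\partial F|=0$, so saddle points are included. Finally,
$$\mathcal E=\inf_{a\in\mathcal A}\mathbb E\|\hat y-a\|^2$$
measures how far the network is from being attention.

## 3 A path from any gated RNN to attention

### 3.1 Key ideas

The state of a leaky neuron is a plain sum over the context plus a remainder that depends on the order of the tokens and on their interactions. The remainder is uncorrelated with every attention teacher, so it can only add to the loss. The difficulty is to reduce it while leaving the sum unchanged, because the remainders of different neurons can cancel each other.

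We resolve this by slowing all neurons together, each at a rate determined by its own leak. With geometric lengths, the remainder expands in orthogonal terms of increasing order, and the right slowdown multiplies the term of order $k$ by $s^k$. This holds for all neurons at once, so cancellations are preserved.

The sum is the projection of Hájek (1968). For a constant eigenvalue, the expansion is the classical Laguerre expansion (Wahlberg, 1991). What we add is that its dilation can be realized by the parameters of the layer, even when forgetting depends on the input.

### 3.2 Construction of the path

For vector-valued functions of a token, let $[e,f]=\mathbb E[ef^\top]+\tau\bar e\bar f^\top$. With $\bar h=\mathbb Eh_T$, define
$$J=I+\tau\bar N,\qquad e=g-N\bar h,\qquad \varphi=J^{-1}e,\qquad M=J^{-1}N,$$
$$\Phi(X)=\tau\,\mathbb E[MXM^\top]+\tau^2\bar MX\bar M^\top .$$

**Lemma 1.** *The matrix $J$ is invertible, $J\bar h=h_0+\tau\bar g$, and*
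$$h_T=\bar h+\sum_{t\le T}\varphi(x_t)-\tau\bar\varphi+r,$$
*where $r$ has mean zero and is uncorrelated with $\sum_{t\le T}f(x_t)$ for every square-integrable $f$. Its covariance $R$ satisfies*
$$R=\Phi\big(\tau[\varphi,\varphi]+R\big).$$
*The map $I-\Phi$ is invertible, and its inverse preserves positive semidefiniteness.*

The proof is in Appendix A. It follows that $\hat y=a+C(q)r$, with
$$a=C(q)\Big(\bar h-v+\sum_{t\le T}\varphi(x_t)-\tau\bar\varphi\Big)+S(q)\in\mathcal A.$$
Conditioning on $q$ shows that $C(q)r$ is orthogonal to $\mathcal A$. Hence, for $y^*\in\mathcal A$,
$$L=\mathbb E\|a-y^*\|^2+\mathcal E,\qquad \mathcal E=\mathbb E\operatorname{Tr}\big(C(q)RC(q)^\top\big). \tag{4}$$

For $s\le1$, let $P_s=(I+(1-s)\tau\bar N)^{-1}$. Define $\theta_s$ by keeping $\phi$ fixed and setting
$$\Delta_s=sP_s\Delta,\qquad W_s=P_sW,\qquad h_{0,s}=P_s\big(J\bar h/s-\tau\bar g\big),\qquad v_s=v+\bar h/s-\bar h. \tag{5}$$
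Then $\theta_1=\theta$. The path is feasible for $0<s\le1$ in a diagonal layer, and for $s$ near 1 in a dense layer. If the layer is centered, then $\bar h=0$ and the layer stays centered.

**Proposition 2.** *Along the path, $a$ is constant and $\mathcal E(\theta_s)\le s^2\mathcal E(\theta)$.*

*Proof.* We have $N_s=sP_sN$, so
$$J_s=I+s\tau P_s\bar N=P_sJ.$$
Lemma 1 gives $\bar h_s=\bar h/s$, and hence $e_s=P_se$. Therefore $\varphi_s=\varphi$ and $\bar h_s-v_s=\bar h-v$, so $a$ is constant.

Moreover $M_s=sM$, so $R_s=s^2\Phi(\Sigma_1+R_s)$ with $\Sigma_1=\tau[\varphi,\varphi]$. Thus
$$(I-\Phi)(R-R_s)=(1-s^2)\,\Phi(\Sigma_1+R_s)\succeq0.$$
By Lemma 1, $R_s\preceq R$. Since $\Phi$ is monotone, $R_s\preceq s^2\Phi(\Sigma_1+R)=s^2R$. We conclude with (4). ∎

### 3.3 Every stationary point is attention

**Theorem 1.** *Let $y^*\in\mathcal A$. Consider a diagonal layer with $\gamma\ge0$, or a dense layer with $\gamma=0$. The width and the gates are arbitrary, and the offsets are free or centered.*

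1. *At every stationary point, the layer is a linear attention layer with $n$ features: almost surely, at every length,*
$$\hat y=f_0(q)+C(q)\sum_{t\le T}\varphi(x_t)$$
*for some $f_0$.*
2. *If $\gamma>0$, then at every stationary point each neuron has perfect memory ($N_{ii}(x)=0$ almost surely) or has $W_i=0$.*
3. *In a centered diagonal layer, every parameter value satisfies*
$$\mathcal E+\gamma\tau\sum_i\bar N_{ii}\|W_i\|^2\le\frac{1+\tau}{2}\sqrt{n+\|W\|^2}\;|\partial F|.$$

*Proof.* By Lemma 1, $F$ is a smooth function of $\Delta$, $W$ and the offsets. The direction $V=-\frac{d}{ds}\theta_s|_{s=1}$ is feasible, with components $-J\Delta$ and $-\tau\bar NW$ along $\Delta$ and $W$. Proposition 2 and (4) give
$$-\langle\nabla F,V\rangle\ge2\mathcal E+2\gamma\tau\sum_i\bar N_{ii}\|W_i\|^2.$$
Both terms on the right are nonnegative, so both vanish at a stationary point. This proves the first two claims. In a centered diagonal layer, $\|V\|\le(1+\tau)\sqrt{n+\|W\|^2}$, and (3) gives the third. ∎

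The third claim applies to any optimizer that makes the gradient small. For gradient flow with $\gamma>0$ and initial objective $F_0$, we have $\|W\|^2\le F_0/\gamma$ and $\int|\partial F|^2\le F_0$. From any initialization, the average of $\mathcal E$ up to training time $\mathsf t$ is therefore at most
$$\frac{1+\tau}{2}\sqrt{\frac{(n+F_0/\gamma)F_0}{\mathsf t}}.$$

### 3.4 Consequences for other architectures

Theorem 1 covers forget gates of the form $\ell_i+(1-\ell_i)\sigma_i(x)$ with a trainable floor $\ell_i$, as in HGRN (Qin et al., 2023). It covers the forget gates of Mamba and of gated linear attention once each neuron is given such a floor and the state is read as in (2). It also covers dense linear recurrences, by taking $Z=I$.

In a centered diagonal layer, the path extends to $s=0$, where $\Delta=0$. Every such layer is thus matched or beaten by an attention layer with the same width and the same gates $u_i,C,S$. In particular, forgetting does not help to compress an attention teacher.

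The argument needs the update to be affine in the state. It does not apply to LSTMs or GRUs, which are also the architectures that failed to find attention in the experiments of Zucchet et al.

## 4 Gradient flow identifies the teacher

Theorem 1 says that training ends at some attention layer. We now show that it ends at the right one.

### 4.1 Convergence to self-attention

Let $x_t\sim\mathcal N(0,I_d)$, and let the teacher be (1) or a sum of such heads. The student is the centered side-gated network
$$h_t=\lambda\odot h_{t-1}+(W^\mathrm{in}_\mathrm m x_t)\odot(W^\mathrm{in}_\mathrm x x_t),\qquad \hat y=D\Big((W^\mathrm{side}q)\odot U\begin{bmatrix}h_T\\ g^\mathrm{skip}(q)\end{bmatrix}\Big),$$
with $\lambda\in[0,1]^n$ and $m$ output gates. The $n'$ memoryless units $g^\mathrm{skip}(q)=(W^\mathrm{skip}_\mathrm m\tilde q)\odot(W^\mathrm{skip}_\mathrm x\tilde q)$, where $\tilde q=(q,1)$, process the current token.

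Let $G$ collect all weight matrices other than $D$. We train all parameters with the same learning rate on
$$F=L+\gamma(\|D\|^2+\|G\|^2).$$
The initialization is $D=0$, $G=\alpha G_0$ with $G_0$ standard Gaussian, and any $\lambda$. A neuron is *disconnected* if all its incoming and outgoing weights are zero.

**Theorem 2.** *Let $n\ge d(d+1)/2$, $n'\ge(d+1)(d+2)/2$ and $m\ge d(n+n')$. For almost every $G_0$ there is a constant $c$ with the following property. If*
$$0<\varepsilon\le\tfrac12,\qquad \alpha\ge\varepsilon^{-c},\qquad 0<\gamma\le\frac{\varepsilon}{c\,\alpha^2}, \tag{6}$$
*then gradient flow satisfies $L\le\varepsilon$ from time $\varepsilon^{-c}$ on, and its parameters converge. In the limit, each recurrent neuron has $\lambda_i=1$ or is disconnected.*

The constant depends on the teacher, the sizes, $\rho$ and $G_0$. It does not depend on the initial eigenvalues, which may all be zero. The limit is exactly an attention layer, with coefficients within $O(\sqrt\varepsilon)$ of those of the teacher. It therefore extrapolates to all lengths.

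The proof, in Appendix B, has two phases. First, the eigenvalues and the readout reduce the loss while the gates barely move, as in lazy training (Chizat et al., 2019). Then weight decay reshapes the gates, as in the analysis of grokking by Lyu et al. (2024). The objective cannot increase in this second phase, and Theorem 1 describes where it ends.

### 4.2 The recurrent width is optimal

Once its mean over contexts is removed, the output of (2) is a sum of $n$ products of a function of the context and a function of the query. If $W_V,W_K,W_Q$ are invertible, the teacher requires $d(d+1)/2$ such products, one for each free entry of $\sum_tx_tx_t^\top$. By the Eckart–Young theorem, the loss of any narrower layer is bounded below by a positive constant.

## 5 Keys, values and queries emerge with output gating

We now turn to the main architecture of Zucchet et al., which has no side gate, skip path or offset. It must also learn to carry the query through its recurrence.

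### 5.1 Two in-context tasks

The network reads $(x_t,y_t,1)$ for $t\le T$, with $x_t\in\mathbb R^{d_x}$ and $y_t\in\mathbb R^{d_y}$, and then $(q,0,1)$ with $q=x_{T+1}$. Starting from $h_0=0$, it computes
$$h_t=\lambda\odot h_{t-1}+g^\mathrm{in}(x_t,y_t,1),\qquad \hat y=D\,g^\mathrm{out}(h_{T+1}), \tag{7}$$
where each gate is an elementwise product of two linear maps. We consider two tasks.

**(K) Key-value teacher.** The $x_t$ and $y_t$ are independent standard Gaussian vectors, and $y^*=\sum_{t\le T}(W_Vy_t)(W_Kx_t)^\top W_Qq$. We set $\lambda_*=1$.

**(R) Linear regression.** The entries of $x_t$ are independent and uniform on $[-\sqrt3,\sqrt3]$. Each sequence has its own standard Gaussian matrix $W^*$, with $y_t=W^*x_t$ and $y^*=W^*q$. We set $\sigma^2=d_x-1/5$ and let $\lambda_*\in(0,1)$ be the root of
$$\sigma^2(1-\lambda_*)(1-\rho\lambda_*)=(1-\rho)\lambda_*. \tag{8}$$

Parameters are in *block form* if the neurons split into $n_1$ key-value neurons with inputs $(a_i^\top x)(b_i^\top y)$ and $n_2$ query neurons with inputs $(c_j^\top x)\beta_j$. In addition, the two branches of the $m$ output gates must read only the first and only the second group, respectively.

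Gradient flow preserves this form by symmetry (Appendix C), so it is only a condition on the initialization. Zhang et al. (2024) use a block initialization in a similar way for attention layers. Query eigenvalues range over $[0,1]$. Key-value eigenvalues range over $[\underline\lambda,1]$, for an arbitrary $\underline\lambda\in(0,\lambda_*]$.

### 5.2 Training recovers the construction

**Theorem 3.** *Consider (7) in block form, with weight decay $\gamma$ on all parameters except the eigenvalues.*

1. *Suppose that $\gamma=0$ or that the task is (K). At every stationary point there is a linear map $\kappa$ on $\mathbb R^{d_y\times d_x}$ such that, for all inputs of all lengths,*
$$\hat y=\sum_{t\le T}\lambda_*^{T-t}\,\kappa[y_tx_t^\top]\,q.$$
2. *In task (K) with $\gamma>0$, at every stationary point, each neuron is a key-value neuron with eigenvalue 1, a query neuron with eigenvalue 0, or disconnected.*
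3. *Let $n_1\ge d_xd_y$, $n_2\ge d_x$ and $m\ge n_1n_2$. Initialize the blocks as in Theorem 2, with arbitrary feasible eigenvalues. For almost every $G_0$ there is a $c$ such that, under (6), gradient flow converges to a stationary point and satisfies $\mathbb E\|\hat y-y_\mathrm{opt}\|^2\le\varepsilon$ from time $\varepsilon^{-c}$ on. Here $y_\mathrm{opt}=y^*$ in task (K), and in task (R)*
$$y_\mathrm{opt}=(1-\lambda_*)\sum_{t\le T}\lambda_*^{T-t}\,y_tx_t^\top q. \tag{9}$$
*No network (7) with eigenvalues in $[0,1]$ has a lower loss than $y_\mathrm{opt}$, whatever its size or form.*

In task (K), the limit has the structure that Zucchet et al. found by inspecting trained weights. The required $d_xd_y+d_x$ neurons match their low-rank construction.

In task (R), the predictor (9) is one step of gradient descent on an exponentially weighted least-squares loss. It is the algorithm of von Oswald et al. (2023) with a decay as in Sun et al. (2023). Jiang et al. (2025) obtain a predictor of this form with a decay fixed by hand. Here the decay is learned, neuron by neuron.

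## 6 Discussion

A gated linear RNN does not need a favorable initialization or extra width to become attention. When it is trained on an attention teacher, it has no other place to stop. Width and initialization only determine which attention layer it reaches. The geometric length distribution is what makes this exact, which suggests randomizing lengths when distilling attention into a recurrence.

Our results do not cover the experiments of Zucchet et al. literally. Those use a fixed length, a dense initialization of the output-gated network, an exponential parametrization of the eigenvalues, and a stochastic optimizer. Some assumption on lengths is necessary. If $T\le T_0$, then $T_0$ leaky neurons can interpolate a perfect accumulator on all training sequences, which gives an unregularized global minimum that is not attention. We do not know whether weight decay excludes such solutions at a fixed length. We have also not tracked the exponent $c$, and we do not show that a wide network prunes itself to exactly the minimal width. Dependent tokens and deep stacks remain open.

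## References

Baratchart, L. and Olivi, M. Critical points and error rank in best $H_2$ matrix rational approximation of fixed McMillan degree. *Constructive Approximation*, 1998.

Bolte, J., Daniilidis, A., and Lewis, A. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optimization*, 2007.

Bordelon, B., Cotler, J., Pehlevan, C., and Zavatone-Veth, J. A. Dynamics of learning to integrate in linear recurrent neural networks. arXiv:2503.18754, 2025.

Brézis, H. *Opérateurs maximaux monotones*. North-Holland, 1973.

Chizat, L., Oyallon, E., and Bach, F. On lazy training in differentiable programming. *NeurIPS*, 2019.

Cohen-Karlik, E. et al. Learning low dimensional state spaces with overparameterized recurrent neural nets. *ICLR*, 2023.

Dao, T. and Gu, A. Transformers are SSMs. *ICML*, 2024.

Gu, A. and Dao, T. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.

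Hájek, J. Asymptotic normality of simple linear rank statistics under alternatives. *Annals of Mathematical Statistics*, 1968.

Hardt, M., Ma, T., and Recht, B. Gradient descent learns linear dynamical systems. *JMLR*, 2018.

Jiang, J., Huang, W., Zhang, M., Suzuki, T., and Nie, L. Trained Mamba emulates online gradient descent in in-context linear regression. *NeurIPS*, 2025.

Katharopoulos, A., Vyas, A., Pappas, N., and Fleuret, F. Transformers are RNNs. *ICML*, 2020.

Li, Y., Rawat, A. S., and Oymak, S. Fine-grained analysis of in-context linear estimation. *NeurIPS*, 2024.

Li, Y., Tarzanagh, D. A., Rawat, A. S., Fazel, M., and Oymak, S. Gating is weighting. arXiv:2504.04308, 2025.

Lyu, K. et al. Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR*, 2024.

Orvieto, A. et al. Resurrecting recurrent neural networks for long sequences. *ICML*, 2023.

Qin, Z., Yang, S., and Zhong, Y. Hierarchically gated recurrent neural network for sequence modeling. *NeurIPS*, 2023.

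Sun, Y. et al. Retentive network. arXiv:2307.08621, 2023.

Sushma, N. M. et al. Learning in the recurrent state: Gradient descent with linear recurrent networks. arXiv:2410.11687, 2024.

Tong, W. L. et al. On the importance of gating: Memorization vs. in-context learning in state space models. arXiv:2609.16540, 2026.

von Oswald, J. et al. Transformers learn in-context by gradient descent. *ICML*, 2023.

Wahlberg, B. System identification using Laguerre models. *IEEE Trans. Automatic Control*, 1991.

Yang, S. et al. Gated linear attention Transformers with hardware-efficient training. *ICML*, 2024.

Zhang, R., Frei, S., and Bartlett, P. L. Trained Transformers learn linear models in-context. *JMLR*, 2024.

Zucchet, N. and Orvieto, A. Recurrent neural networks: vanishing and exploding gradients are not the end of the story. *NeurIPS*, 2024.

Zucchet, N., Kobayashi, S., Akram, Y., von Oswald, J., Larcher, M., Steger, A., and Sacramento, J. Gated recurrent neural networks discover attention. arXiv:2309.01775, 2023.

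## A Proof of Lemma 1

**Stability.** The map $\mathcal T$ has spectral radius below one. This is assumed for dense layers and follows from $|A_{ii}|\le1$ for diagonal ones. Hence $\mathbb E\|A(x_k)\cdots A(x_1)\|^2=O(\zeta^k)$ for some $\zeta\in(1,1/\rho)$, and $h_T$ is square-integrable. By Jensen's inequality, $\bar A$ has spectral radius at most $\sqrt\zeta<1/\rho$. So $J=(I-\rho\bar A)/(1-\rho)$ is invertible.

**Renewal.** Given $T\ge1$, the context without its last token has the law of the original context, and it is independent of that token. Let $z=h_T-\bar h$. In distribution, $z$ equals $h_0-\bar h$ with probability $1-\rho$, and $A(x)z'+e(x)$ with probability $\rho$. Here $z'$ is a copy of $z$ independent of the token $x$. Taking means gives
$$h_0-\bar h=-\tau\bar e,$$
which is the identity $J\bar h=h_0+\tau\bar g$.

**Projection.** For scalar $f$, the variable $w=\sum_{t\le T}f(x_t)-\tau\bar f$ satisfies the same recursion jointly with $z$, with $A=1$ and $e=f$. Since $z'$ and $w'$ are centered,
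$$\mathbb E[zw]=(1-\rho)\tau^2\bar e\bar f+\rho\bar A\,\mathbb E[zw]+\rho\,\mathbb E[ef].$$
Dividing by $1-\rho$ gives $J\,\mathbb E[zw]=\tau[e,f]$, so $\mathbb E[zw]=\tau[\varphi,f]$. The same computation with $N=0$ shows that $\sum_{t\le T}\varphi(x_t)$ also has covariance $\tau[\varphi,f]$ with $w$. Thus $r$ is uncorrelated with $w$, and
$$\Sigma:=\mathbb E[zz^\top]=\tau[\varphi,\varphi]+R.$$

**Covariance.** The recursion also gives $(\Sigma-\mathcal T\Sigma)/(1-\rho)=\tau[e,e]$. For every matrix $X$,
$$\frac{X-\mathcal TX}{1-\rho}=X+\tau(\bar NX+X\bar N^\top)-\tau\,\mathbb E[NXN^\top]=J\big(X-\Phi(X)\big)J^\top .$$
Therefore $\Sigma-\Phi(\Sigma)=\tau[\varphi,\varphi]$, that is, $R=\Phi(\Sigma)$. The same identity yields
$$(I-\Phi)^{-1}Y=(1-\rho)\sum_{k\ge0}\mathcal T^k(JYJ^\top),$$
which is positive semidefinite whenever $Y$ is. ∎

## B Teacher identification

### B.1 From a descent direction to convergence

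**Lemma 3.** *Let $\theta=(\lambda,D,G)$ with $\lambda$ in a compact box, and let $F=L+\gamma(\|D\|^2+\|G\|^2)$. Assume that $L\ge L_*$, that $L$ is real analytic near the feasible set, and that $L(\lambda,D,\alpha G)=L(\lambda,\alpha^pD,G)$ for some $p\ge1$. Suppose that the following hold for all $(\lambda,D)$ and all $G$ in the closed ball $B$ of radius $\delta>0$ around $G_0$.*

*(a) We have*
$$L-L_*=\|\mathsf PD-p_*\|^2+\|\mathsf ED\|^2.$$
*The linear map $\mathsf P$ depends continuously on $(\lambda,G)$ and is onto a fixed Euclidean space that contains $p_*$. The linear map $\mathsf E$ also depends on $(\lambda,G)$ and has operator norm at most $K$.*

*(b) There is a feasible direction with $\dot G=0$, $\|\dot\lambda\|\le K$ and $\|\dot D\|\le K\|D\|$, along which the first term has derivative zero and the second has derivative at most $-\|\mathsf ED\|^2$.*

*Then there is a $c$ such that, under (6), the flow from $(\lambda,0,\alpha G_0)$ satisfies $L\le L_*+\varepsilon$ from time $\varepsilon^{-c}$ on, and converges to a stationary point.*

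*Proof.* **A direction that reduces the whole loss.** By compactness, and after enlarging $K$, both $\mathsf P$ and its pseudoinverse $\mathsf P^+$ have operator norm at most $K$. Let $u=\mathsf PD-p_*$. Along $\dot D=-\mathsf P^+u$, the derivative of $L$ is at most
$$-2\|u\|^2+2K^2\|u\|\,\|\mathsf ED\|\le-\|u\|^2+K^4\|\mathsf ED\|^2.$$
Adding $K^4+1$ times the direction in (b) gives a feasible direction with
$$\dot L\le-(L-L_*),\qquad\|\dot\lambda\|\le K_1,\qquad\|\dot D\|\le K_1(1+\|D\|), \tag{10}$$
for a constant $K_1$. By homogeneity, (10) also holds for $G\in\alpha B$ and $\alpha\geq1$: apply it at $(\lambda,\alpha^pD,G/\alpha)$ and divide $\dot D$ by $\alpha^p$.

**Length of the trajectory.** Let $f=F-L_*$, and let $\ell$ be the length travelled so far, so that $\|D\|\le\ell$. When $\gamma\alpha^2\le1$, the initial value of $f$ is at most a constant $f_0\geq1$. Set $\ell_*=(f_0/\varepsilon)^{4K_1}$. For $c$ large, (6) ensures that $\ell_*\le\delta\alpha$.

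Suppose that $\ell\le\ell_*$ and $f\ge\varepsilon$. Then $G\in\alpha B$. The penalty and its derivative along (10) are both $O(\gamma\alpha^2)$, so they sum to at most $\varepsilon/2$ for $c$ large. The derivative of $F$ along (10) is therefore at most $-f/2$. By (3),
$$\dot\ell=|\partial F|\ge\frac{f}{4K_1(1+\ell)}.$$
Since $\dot f=-\dot\ell^{\,2}$, integration gives $f\le f_0(1+\ell)^{-1/(4K_1)}$.

Hence $f$ falls below $\varepsilon$ before $\ell$ reaches $\ell_*$. By the lower bound on $\dot\ell$, this takes time at most $4K_1\ell_*(1+\ell_*)/\varepsilon$, which is at most $\varepsilon^{-c}$ for $c$ large. Afterwards $f$ cannot increase.

**Convergence.** Since $\gamma>0$, the trajectory is bounded. As $\int|\partial F|^2<\infty$ and $|\partial F|$ is lower semicontinuous, it has a stationary cluster point $\theta_\infty$.

We use Theorem 3.1 of Bolte et al. (2007): a subanalytic function that has a closed domain and is continuous on it satisfies $|F-F(\theta_\infty)|^\nu\le C|\partial F|$ near each critical point $\theta_\infty$, for some $C$ and $\nu<1$. It applies to $F$ restricted to the feasible set. Near $\theta_\infty$, the remaining length of the trajectory is then at most $C(F-F(\theta_\infty))^{1-\nu}/(1-\nu)$, so the trajectory converges. ∎

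In both applications below, $L$ is analytic. Indeed, the renewal argument of Appendix A expresses the moments of the state as rational functions of $\lambda$, whose denominators are products of factors $1-\rho\lambda_{i_1}\cdots\lambda_{i_k}$.

### B.2 Proof of Theorem 2

Write $\hat y=\sum_i(Q_iq)z_i$, where $z=(h_T,g^\mathrm{skip}(q))$ and
$$Q_i=\sum_jU_{ji}\,D_{:,j}W^\mathrm{side}_{j,:}.$$
Under the size assumptions, almost every $G_0$ has three properties:

- the input gates span the quadratic forms;
- the skip gates span the polynomials of degree at most two;
- the linear map $D\mapsto Q$ is onto.

Each holds because generic products of two linear forms are linearly independent until they span the space generated by such products. All three persist on a closed ball around $G_0$.

We apply Lemma 3 with $p=4$ and $L_*=0$, using the decomposition (4), so that $\mathsf PD=a$ and $\mathsf ED=\hat y-a$. Here $\varphi_i=g_i/(1+\tau(1-\lambda_i))$. For every $\lambda$, the map $\mathsf P$ is thus onto the same finite-dimensional space. Each output coordinate in that space is a linear combination of the functions $q_b\sum_{t\le T}x_{t,i}x_{t,j}$ and $q_b\,\pi(q)$ with $\deg\pi\le2$. It contains $y^*$, which gives (a).

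For (b), use the path (5), but multiply $Q_i$ by $(P_s)_{ii}$ in place of the $i$-th row of $W^\mathrm{in}_\mathrm x$, for $i\le n$. This produces the same output. It is realized by a change of $D$ with $\|\dot D\|\le K\|D\|$, because $D\mapsto Q$ has a bounded right inverse on the ball. Proposition 2 then gives (b).

Lemma 3 yields the loss bound and convergence to a stationary point. There, by Theorem 1, each neuron has $\lambda_i=1$ or a zero row in $W^\mathrm{in}_\mathrm x$. In the second case its other weights affect only the penalty, so they vanish. ∎

## C Proof of Theorem 3

### C.1 Structure of the loss

**Block form is preserved.** Fix signs $\epsilon_1,\epsilon_2$. Assign $\epsilon_1,\epsilon_2,1$ to the inputs $x,y,1$. Assign $(\epsilon_1,\epsilon_2)$ to the two branches of a key-value input gate, $(\epsilon_1,1)$ to those of a query input gate, and $(\epsilon_1\epsilon_2,\epsilon_1)$ to those of an output gate. Each gate receives the product of the signs of its branches, and the network output receives $\epsilon_2$.

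Multiply each weight by the signs at its two ends. This isometry preserves $F$, because both tasks are invariant under $(x,y,y^*)\mapsto(\epsilon_1x,\epsilon_2y,\epsilon_2y^*)$. The common fixed points of the four isometries are exactly the parameters in block form. The gradient is therefore tangent to that subspace.

**Splitting by the lag of the query.** Denote the key-value eigenvalues by $\lambda_i$ and the query eigenvalues by $\mu_j$. Then $\hat y=\sum_{l=0}^T\hat y_l$, where
$$\hat y_l=\sum_{k=1}^T\kappa_{kl}\big[y_{T+1-k}x_{T+1-k}^\top\big]\,x_{T+1-l},\qquad \kappa_{kl}=\sum_{i,j}B_{ij}\lambda_i^k\mu_j^l,$$
and $B_{ij}[X]=(b_i^\top Xa_i)\,Q_{ij}\beta_jc_j^\top$. The vector $Q_{ij}\in\mathbb R^{d_y}$ is the coefficient of the product of neurons $i$ and $j$ in the output. We set $\hat y_l=0$ for $l>T$.

Flipping the sign of one pair $(x_t,y_t)$, or of $q$, preserves the law of the sequence. The term $\hat y_l$ is odd in token $T+1-l$ and even in all others, and $y^*$ has the parities of $\hat y_0$. Hence
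$$L=L_0+L_+,\qquad L_0=\mathbb E\|\hat y_0-y^*\|^2,\qquad L_+=\sum_{l\ge1}\mathbb E\|\hat y_l\|^2 .$$

**The term $L_0$.** In task (K), set $\kappa_*[X]=W_VXW_K^\top W_Q$ and $\sigma^2=1$. The matrices $y_tx_t^\top$ are independent and centered with identity covariance, so
$$L_0=\sum_{k\ge1}\rho^k\|\kappa_{k0}-\kappa_*\|^2.$$
In task (R), set $\kappa_*=\mathrm{Id}$. Given $W^*$, the matrices $y_tx_t^\top-W^*$ are independent and centered. Averaged over $W^*$, their covariance is $\sigma^2\,\mathrm{Id}$, because $\mathbb E(xx^\top-I)^2=(d_x-1/5)I$. So
$$L_0=\mathbb E\Big[\sigma^2\sum_{k\le T}\|\kappa_{k0}\|^2+\Big\|\sum_{k\le T}\kappa_{k0}-\kappa_*\Big\|^2\Big].$$

Let $H_i=\frac{\rho\lambda_i}{1-\rho\lambda_i}\sum_jB_{ij}$. Summing the geometric series gives, in both tasks,
$$L_0=\sum_{i,i'}\mathcal K(\lambda_i,\lambda_{i'})\langle H_i,H_{i'}\rangle-2\Big\langle\sum_iH_i,\kappa_*\Big\rangle+\text{const},$$
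where
$$\mathcal K(\lambda,\lambda')=\frac{\sigma^2(1-\rho\lambda)(1-\rho\lambda')+\mathbf 1_{\mathrm{(R)}}\,(1-\rho^2\lambda\lambda')}{\rho(1-\rho\lambda\lambda')}=\omega_0+\omega_1\frac{(\lambda-\lambda_*)(\lambda'-\lambda_*)}{1-\rho\lambda\lambda'} .$$
The second equality follows by comparing the coefficients of $1$, $\lambda+\lambda'$ and $\lambda\lambda'$ in the numerators. In task (K), it holds with $\omega_0=1/\tau$ and $\omega_1=1$. In task (R), it holds by (8) with $\omega_0=\frac{1-\rho\lambda_*}{\rho(1-\lambda_*)}$ and $\omega_1=\sigma^2/\lambda_*$. Completing the square,
$$L=L_*+\omega_0\Big\|\sum_iH_i-\frac{\kappa_*}{\omega_0}\Big\|^2+\mathcal E_0+L_+, \tag{11}$$
where $L_*$ is a constant and
$$\mathcal E_0=\omega_1\sum_{k\ge0}\rho^k\|w_k\|^2,\qquad w_k=\sum_iH_i(\lambda_i-\lambda_*)\lambda_i^k .$$

**The optimum.** The value $L_*$ is attained by taking $\mu_j=0$, $\lambda_i=\lambda_*$ and $\sum_iH_i=\kappa_*/\omega_0$, which gives $y_\mathrm{opt}$. Identity (11) holds for arbitrary finite families of linear maps $B_{ij}$. So $y_\mathrm{opt}$ minimizes the loss over a linear space that contains all outputs in block form, and
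$$L-L_*=\mathbb E\|\hat y-y_\mathrm{opt}\|^2.$$
For an arbitrary network (7), project the output onto the functions that are odd in $q$, odd under a global flip of the $y_t$, and even under a global flip of all inputs $x_t$ including $q$. The target lies in this space, so the projection cannot increase the loss. Only terms of the form $\hat y_0$ survive, so the loss is at least $L_*$.

### C.2 Two descent directions

**Query direction.** Along $\dot\mu_j=-\mu_j$, the term $\hat y_l$ has derivative $-l\hat y_l$. Hence $L_0$ is constant and $\dot L_+\le-2L_+$.

**Key-value direction.** Let $\dot\lambda_i=\lambda_*-\lambda_i$, and vary $B_{ij}$ in proportion to $(1-\rho\lambda_i)/\lambda_i$, so that $H_i$ is constant. This can be done by rescaling either $a_i$ or the $Q_{ij}$. The squared term in (11) is constant, and
$$\dot w_k=-(k+1)w_k+k\lambda_*w_{k-1}.$$
Using $2\lambda_*\langle w_k,w_{k-1}\rangle\le\|w_k\|^2+\|w_{k-1}\|^2$, we get
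$$\dot{\mathcal E}_0\le\omega_1\sum_{k\ge0}\rho^k\|w_k\|^2\big(-2(k+1)+k+\rho(k+1)\big)\le-\mathcal E_0 .$$

**Effect of this direction on $L_+$.** Below, $C$ and $K'$ depend only on the sizes, $\rho$ and $\underline\lambda$. Condition on $T$, on token $T+1-l$, and on $W^*$ in task (R). The summands of $\hat y_l$ with $k\ne l$ are then independent. Adding their variances gives
$$L_+\ge\sigma^2\sum_{k,l\ge1,\;k\ne l}\rho^{\max(k,l)}\|\kappa_{kl}\|^2 . \tag{12}$$
We claim that, for smooth functions $f$ on $[\underline\lambda,1]$ and $\psi$ on $[0,1]$,
$$\Big\|\sum_{i,j}B_{ij}\,f(\lambda_i)\,\mu_j\psi(\mu_j)\Big\|\le C\,\|f\|_{C^{n_1}}\|\psi\|_{C^{n_2}}\sqrt{L_+}. \tag{13}$$
To see this, replace $\psi$ by its interpolating polynomial at the distinct $\mu_j$. Likewise, replace $f(\lambda)/\lambda^{n_2+1}$ by its interpolating polynomial at the distinct $\lambda_i$. In Newton's formula, divided differences are bounded by derivatives. So the coefficients of the two polynomials are at most $C\|\psi\|_{C^{n_2}}$ and $C\|f\|_{C^{n_1}}$, however close the nodes are. The sum becomes a combination of the $\kappa_{kl}$ with $1\le l\le n_2<k\le n_1+n_2$, and (12) bounds these.

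Along the key-value direction, $\dot\kappa_{kl}=\sum_{i,j}B_{ij}f_k(\lambda_i)\mu_j^l$, with
$$f_k(\lambda)=(\lambda_*-\lambda)\frac{\lambda}{1-\rho\lambda}\,\frac{d}{d\lambda}\big[(1-\rho\lambda)\lambda^{k-1}\big].$$
For $l\ge1$, (13) gives $\|\dot\kappa_{kl}\|\le Ck^{n_1+1}l^{n_2}\sqrt{L_+}$. By Minkowski's inequality, the derivative of $\sum_{l\ge1}\hat y_l$ has $L^2$ norm at most
$$C\sum_{k,l\ge1}\rho^{\max(k,l)/2}\|\dot\kappa_{kl}\|\le K'\sqrt{L_+}.$$
Therefore
$$|\dot L_+|\le2K'L_+. \tag{14}$$

### C.3 Conclusion

**Claim 1.** At a stationary point, the query direction gives $L_+=0$. By (13), $\kappa_{kl}=0$ for all $k,l\ge1$.

Now take the key-value direction, realized through $a_i$. By (14), $\dot L_+=0$. The penalty does not increase: either $\gamma=0$, or the task is (K), where $\lambda_i$ increases and $(1-\rho\lambda_i)/\lambda_i$ decreases. Hence $\mathcal E_0=0$, and all $w_k$ vanish.

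Distinct geometric sequences are linearly independent. So for each $\lambda\ne\lambda_*$, the $H_i$ with $\lambda_i=\lambda$ sum to zero. This gives $\kappa_{k0}=\lambda_*^{k-1}\kappa_{10}$, as claimed.

**Claim 2.** In task (K) with $\gamma>0$, the same direction strictly decreases the penalty unless every $i$ has $\lambda_i=1$ or $a_i=0$.

Next, apply (13) with $L_+=0$, with $f(\lambda)=\lambda^k$, and with a polynomial $\psi$ such that $\mu_j\psi(\mu_j)=\mu_j^l$ at every nonzero $\mu_j$. This shows that the query neurons with $\mu_j>0$ contribute zero in total to each $\kappa_{kl}$, including for $l=0$. Shrinking their $c_j$ by a common factor leaves $L$ unchanged, so these $c_j$ vanish.

A neuron with $a_i=0$ or $c_j=0$ is identically zero. Its other weights affect only the penalty, so they vanish too.

**Claim 3.** For almost every $G_0$, the matrices $b_ia_i^\top$ span $\mathbb R^{d_y\times d_x}$, the vectors $\beta_jc_j$ span $\mathbb R^{d_x}$, and $D\mapsto Q$ is onto. These properties persist on a closed ball around $G_0$. Since $\lambda_i\ge\underline\lambda>0$, the map $\mathsf PD=\sqrt{\omega_0}\sum_iH_i$ is then onto the space of linear maps on $\mathbb R^{d_y\times d_x}$. Thus (11) gives hypothesis (a) of Lemma 3 on the block subspace, with $\|\mathsf ED\|^2=\mathcal E_0+L_+$ and $p=6$.

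For (b), realize the key-value direction through $D$, and add $K'+1$ times the query direction. By (14), the derivative of $\mathcal E_0+L_+$ is at most $-(\mathcal E_0+L_+)$, while $\sum_iH_i$ stays fixed. Lemma 3 and the identity $L-L_*=\mathbb E\|\hat y-y_\mathrm{opt}\|^2$ complete the proof. ∎
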